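# An adaptive Frank–Wolfe method with a nearly geometric rate for nonsmooth problems of Fermat–Torricelli type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider closed classes of convex functions that are stable under sums and similarity transformations. We determine which of them can be minimized with a number of subgradients that is polylogarithmic in the accuracy and independent of the dimension. The criterion is that the largest eigenvalue of the Hessian be at most $\kappa$ times the sum of its $k$ smallest eigenvalues, in the sense of distributions. It requires no smoothness, strong convexity or error bound, and it holds for every sum of distances to convex sets of bounded dimension. Under this condition, a deterministic method of Frank–Wolfe type reaches accuracy $\varepsilon$ on any compact convex set with $\mathrm{poly}(k,\kappa)\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^2$ subgradients, all taken at feasible points. A class that violates the condition for every $k$ and $\kappa$ requires $\Omega(\varepsilon^{-1/2})$ subgradients. We also show that adapting the step size alone can fail on a planar Fermat–Torricelli problem.

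## Introduction

The Frank–Wolfe method accesses the feasible set through a linear minimization oracle (LMO). Following [2], Aivazian, Stonyakin, Pasechnyuk, Alkousa and Raigorodskii [1] choose its step by backtracking on a local smoothness constant. They identify iterations that halve the residual and test the method on two nonsmooth problems. It performs well on the Fermat–Torricelli–Steiner objective $\sum_i|x-a_i|$ and stalls on the smallest enclosing ball. Their estimates depend on the constants found by backtracking, which need not stay bounded. This leaves a question: for which nonsmooth problems can adaptation guarantee a geometric, or nearly geometric, decrease of the residual?

Two classical settings give such a rate [3]. Cutting planes need $O(n\log\frac1\varepsilon)$ subgradients in dimension $n$, and accelerated methods need $O(\sqrt\kappa\log\frac1\varepsilon)$ gradients at condition number $\kappa$. Neither bound is uniform over sums of distances. Fast rates under growth conditions, such as [4], involve constants that depend on the instance. For general Lipschitz functions, the optimal projection-free method uses $O(\varepsilon^{-2})$ calls to each oracle and evaluates the objective outside the feasible set [5]. For sums of distances to convex sets, smoothing gives $O(1/\varepsilon)$ iterations [6].

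The closest earlier result is due to Cohen, Lee, Miller, Pachocki and Sidford [7]. Their randomized interior point method finds the unconstrained geometric median of $N$ explicitly given points in time $O(Nn\log^3\frac1\varepsilon)$. It exploits the fact that the Hessian has at most one badly conditioned direction.

We show that a pointwise condition on the shape of the Hessian is enough, with any bounded number of bad directions, any compact convex constraint, and only black-box access to the objective (Theorem 1). For classes stable under sums and similarities the condition is also necessary, and there is a gap between nearly logarithmic and polynomial complexity (Theorem 2).

The method borrows level cuts from [8], the alternation of von Neumann steps with rescaling from conic feasibility algorithms [9], the volume-increasing exchange from barycentric spanners [10], and inner Frank–Wolfe iterations from conditional gradient sliding [11]. For $k=1$ our condition describes quasiconformal gradients, whose geometry was studied in [12]. The new ingredients are an estimate that propagates flatness from $k$ directions to all directions, and a schedule that postpones the verification of lower bounds.

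Section 1 states the problem and introduces the class. Section 2 describes the method and proves both theorems. Section 3 treats examples.

## 1. The Frank–Wolfe scheme and the class of problems

Consider the problem
$$f^*=\min_{x\in Q}f(x).$$
Here $|\cdot|$ is the Euclidean norm, and $Q\subset\mathbb R^n$ is compact and convex with diameter at most $D$. The function $f:\mathbb R^n\to\mathbb R$ is convex, and it is $G$-Lipschitz on the $D$-neighbourhood of $Q$. We are given $G,D>0$ and a point $x_0\in Q$. A query at $y$ returns a linearization $\ell_y(z)=f(y)+\langle g,z-y\rangle$ with $g\in\partial f(y)$. Logarithms are to base 2.

### 1.1. The classical method and the adaptive step

For a differentiable convex function $\Psi$, the Frank–Wolfe method moves from $z$ towards a minimizer of $\langle\nabla\Psi(z),\cdot\rangle$ over $Q$. The duality gap $\max_{p\in Q}\langle\nabla\Psi(z),z-p\rangle$ is an upper bound on $\Psi(z)-\min_Q\Psi$.

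We use the following result [13, Theorem 2]. Suppose $\Psi$ is 1-smooth in a norm in which $Q$ has diameter $D_1$. With steps $2/(j+2)$, one of the first $T\ge2$ iterates has gap at most $7D_1^2/(T+2)$.

Every step $x\mapsto x+h$ accepted by the adaptive method [1, Algorithm 2] satisfies
$$f(x+h)\le f(x)+\tfrac12\langle\nabla f(x),h\rangle.\tag{1}$$
This rule can fail on a sum of distances.

**Proposition 1.** *Let $Q=[-1,1]^2$ and $f(x)=|x-a_1|+2|x-a_2|$, where $a_1=(0.99,0)$ and $a_2=(2,0)$. Suppose the LMO returns vertices. Frank–Wolfe iterates that satisfy (1) and start in*
$$Z=\{a_1+(-a,b):\ 0<a\le0.01,\ |b|\le a\}$$
*never leave $Z$. On this set $f\ge f^*+0.01$.*

*Proof.* Put $p=(-a,b)$ and $r=|p|$. By symmetry we may assume that $b\ge0$ and that the LMO returns $(1,-1)$. Then $h=\tau(m,-1)$ with $\tau\ge0$ and $0<m\le0.02$.

The gradient $g_2$ of the second summand satisfies $-\langle g_2,h\rangle\le0.06\tau$. Convexity of that summand and (1) give
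$$|p+h|\le r+\frac{\langle p,h\rangle}{2r}-\frac{\langle g_2,h\rangle}2\le r-\tau w,\qquad w=\frac b{2r}-0.03.$$
Squaring and using $w^2\le1/8$, we get $\frac78\tau\le b+0.13a$. The new coordinates $a'=a-m\tau$ and $b'=b-\tau$ therefore satisfy $0.97a\le a'\le a$ and $-0.3a\le b'\le a'$. Finally, $f\ge2.02$ on $Z$, while $f(1,0)=2.01$. ∎

### 1.2. Functions with balanced curvature

**Definition 1.** Let $k\ge1$ be an integer and let $\kappa\ge1$. A convex function $f:\mathbb R^n\to\mathbb R$ belongs to $\mathcal F(k,\kappa)$ if, for every unit vector $h$ and all orthonormal vectors $e_1,\dots,e_k$,
$$\partial_h^2f\le\kappa\sum_{i=1}^k\partial_{e_i}^2f\tag{2}$$
in the sense of distributions.

For a $C^2$ function with Hessian eigenvalues $\lambda_1\le\dots\le\lambda_n$, this means $\lambda_n\le\kappa(\lambda_1+\dots+\lambda_k)$ at every point. The size of the Hessian is unrestricted, and its flat directions may vary from point to point.

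The class grows with $k$ and $\kappa$. It is closed under sums, positive multiples, addition of affine functions, mollification and locally uniform limits. If $n\le k$, it contains all convex functions, so we may assume $k\le n$.

Put $\gamma=(k+6)\sqrt{2\kappa k}$. The next lemma is the only consequence of (2) that the method needs. Its proof treats (2) as a wave inequality and uses a test function with shrinking support.

**Lemma 1.** *Let $\phi\in\mathcal F(k,\kappa)$ be nonnegative, and put $\bar\phi(h)=\frac12(\phi(c+h)+\phi(c-h))$. Let the matrix $V=(v_1,\dots,v_k)$ have smallest singular value $\sigma>0$. If $\bar\phi(v_i)\le K$ for all $i$, then*
$$\bar\phi(h)\le2K\qquad\text{whenever }|h|\le\sigma/\gamma.$$

*Proof.* By mollification and passage to the limit, we may assume that $\phi$ is smooth. Fix $h$ with $|h|\le\sigma/\sqrt{8\kappa k}$. For $\xi\in\mathbb R^k$ and $t\in\mathbb R$, define
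$$U(\xi,t)=\tfrac12\bar\phi(V\xi/\sqrt k+th)+\tfrac12\bar\phi(V\xi/\sqrt k-th).$$
This function is convex, nonnegative and even in $t$. For $|\xi|\le1$, the vector $V\xi/\sqrt k$ lies in the convex hull of the $\pm v_i$, so $U(\xi,0)\le K$.

The matrix $VV^\top$ dominates $\sigma^2$ times the orthogonal projector onto its range. Hence every Hessian $H$ of $\phi$ satisfies
$$\frac1k\sum_i\langle Hv_i,v_i\rangle\ge\frac{\sigma^2\lambda_n(H)}{\kappa k}\ge8\langle Hh,h\rangle.$$
It follows that $U_{tt}\le\frac18\Delta_\xi U$.

On the half-space $t\ge0$, let $w=(1-|\xi|^2-t)_+$. The function $w^3$ is $C^2$, with
$$(w^3)_{tt}=6w,\qquad \Delta_\xi w^3=24|\xi|^2w-6kw^2\le24w.$$
Integrating by parts over the half-space and using $U_t(\xi,0)=0$, we obtain
$$\begin{aligned}3\iint Uw&\le\iint U\big((w^3)_{tt}-\tfrac18\Delta_\xi w^3\big)\\&=\iint w^3\big(U_{tt}-\tfrac18\Delta_\xi U\big)+3\int U(\xi,0)\,w(\xi,0)^2\,d\xi\\&\le3K\int w(\xi,0)^2\,d\xi=6K\iint w.\end{aligned}$$

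Let $I_j=\int(1-|\xi|^2)_+^j\,d\xi$. The probability density proportional to $w$ has barycentre $(0,\bar t)$, where $\bar t=I_3/(3I_2)=2/(k+6)$. Jensen's inequality gives $\bar\phi(\bar th)=U(0,\bar t)\le2K$. The vectors $\bar th$ fill the ball of radius $\sigma/\gamma$. ∎

## 2. Theoretical analysis of the adaptive method

In Sections 2.1–2.3 we assume $f\in\mathcal F(k,\kappa)$ and $0<\varepsilon\le1/4$. Set
$$M=16\gamma k^{3/2},\qquad \mu=\frac1{1344M},\qquad \eta=\frac{\mu^2}{16}.$$
Note that $M^2=O(\kappa k^6)$.

### 2.1. The adaptive norm

The method adapts $k$ vectors in place of a scalar smoothness constant.

**Definition 2.** A *state* $(x,u,\delta,c,V)$ consists of points $x,c\in Q$, numbers $u$ and $\delta\in[\varepsilon GD,GD]$, and linearly independent vectors $v_1,\dots,v_k$ of length at most $D$, such that
$$f(x)\le u,\qquad \tfrac12\big(f(c+v_i)+f(c-v_i)\big)\le u+\delta\quad(1\le i\le k).\tag{3}$$

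In particular, $f(c)\le u+\delta$. The points $c\pm v_i$ may be infeasible, but they are never queried.

Let $\sigma$ be the smallest singular value of $V$. With a state we associate
$$\rho=\max\{\sigma/\gamma,\ \delta/G\},\qquad \Sigma=\tfrac1kVV^\top+\rho^2I,$$
$$\|h\|^2=h^\top\Sigma^{-1}h,\qquad \nu(z)=\sqrt{1+\|z-c\|^2}.$$
Equivalently,
$$\|h\|^2=\min\{|\xi|^2+|w|^2:\ h=V\xi/\sqrt k+\rho w\}.\tag{4}$$
In this norm $Q$ has diameter at most $D/\rho\le1/\varepsilon$. Progress is measured by
$$W=\tfrac1k\log\operatorname{vol}V-\log\delta,\qquad \operatorname{vol}V=\sqrt{\det V^\top V}\le D^k.$$
We write $\Delta W$ for the change of $W$ during a procedure.

**Lemma 2.** *Let $\ell\le f$ be affine, with $\ell(c)\ge u+\delta-K$ and $K\ge\delta$. Then $f(z)-\ell(z)\le3K$ whenever $\|z-c\|\le1/2$.*

*Proof.* Put $\phi=f-\ell$. By (3), $\bar\phi(V\xi/\sqrt k)\le K$ for $|\xi|\le1$. Also $\bar\phi(\rho w)\le2K$ for $|w|\le1$. This follows from Lemma 1 if $\rho=\sigma/\gamma$, and otherwise from $\bar\phi(\rho w)\le\phi(c)+G\rho$.

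By (4), $z-c$ is the midpoint of two such vectors. Since $\phi\ge0$, we get $\phi(z)\le2\bar\phi(z-c)\le3K$. ∎

Suppose $y\in Q$ satisfies $f(y)\le u+2\delta$ and $\|y-c\|\ge M$. Let $p$ be whichever of $x,y$ is farther from $c$ in the norm $\|\cdot\|$. Put $r=\|p-c\|\ge M$ and $\theta=1/(4k)$. To *insert* $y$, set
$$c'=(1-2\theta)c+\theta x+\theta y,$$
and form $V'$ from $(1-2\theta)V$ by replacing one column with $\theta(p-c)$. The column is chosen to maximize $\operatorname{vol}V'$. The values $x,u,\delta$ are unchanged.

**Lemma 3.** *Insertion produces a state, and*
$$\operatorname{vol}V'\ge\frac{2r}M\operatorname{vol}V,\qquad \nu\le4r\,\nu'.$$

*Proof.* For a retained column,
$$c'\pm v_i'=(1-2\theta)(c\pm v_i)+\theta x+\theta y.$$
For the new column, the two points $c'\pm v_i'$ are convex combinations of $c,x,y$ whose average weights are $(1-2\theta,\theta,\theta)$. In both cases (3) follows from convexity and $f(x)+f(y)\le2(u+\delta)$.

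Write $h=p-c=V\xi+h_\perp$, with $h_\perp$ orthogonal to the range of $V$. Let $d_i$ be the distance from $v_i$ to the span of the other columns. Replacing $v_i$ by $h$ multiplies the squared volume by $\xi_i^2+|h_\perp|^2/d_i^2$. We have $\sum_id_i^{-2}=\operatorname{tr}(V^\top V)^{-1}\ge\sigma^{-2}$. By (4), the $k$ factors therefore sum to at least
$$|\xi|^2+|h_\perp|^2/\sigma^2\ge r^2/\gamma^2.$$
Consequently
$$\frac{\operatorname{vol}V'}{\operatorname{vol}V}\ge(1-2\theta)^{k-1}\frac{\theta r}{\gamma\sqrt k}\ge\frac{2r}M.$$

Since $hh^\top\preceq r^2\Sigma$, we have $V'V'^\top/k\preceq(1+r^2)\Sigma$. Comparing the $k$-th largest eigenvalues gives $\sigma'^2\le(1+r^2)(\sigma^2+k\rho^2)$, and hence $\rho'^2\le2(1+r^2)\rho^2$. Thus $\Sigma'\preceq3(1+r^2)\Sigma\preceq4r^2\Sigma$. As $\|c'-c\|\le r$,
$$\nu(z)\le1+r+2r\|z-c'\|'\le4r\,\nu'(z).\qquad∎$$

### 2.2. The case of a single level

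Call $y\in Q$ a *descent point* if $f(y)\le u-\delta/8$. Call a state *$\alpha$-certified* if
$$y\in Q,\quad f(y)\le u-\delta\quad\Longrightarrow\quad\|y-c\|\ge M2^{k\alpha}.\tag{5}$$
A certificate does not exclude such points $y$. However, if one is found later, inserting it into the certified state increases $W$ by at least $\alpha$.

Put $b=u-\delta/2$. For an affine function $\ell$ and $s>0$, the routine $\mathrm{FW}(\ell,s)$ applies the classical Frank–Wolfe method, starting from $c$, to
$$\Psi(z)=\frac{\ell(z)-b}s+(1-2\eta)\nu(z).$$
If an iterate has $\Psi(z)<0$, the routine returns it, so that
$$\ell(z)<b-(1-2\eta)s\,\nu(z).\tag{6}$$
Otherwise it stops when the gap is at most $\eta$ and reports *verified*. In that case $\Psi\ge-\eta\ge-\eta\nu$ on $Q$, that is,
$$\ell\ge b-(1-\eta)s\,\nu\quad\text{on }Q.\tag{7}$$
The function $\Psi$ is 1-smooth in $\|\cdot\|$. The routine thus makes $O(\eta^{-1}\varepsilon^{-2})$ LMO calls and no queries to $f$.

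> **Algorithm 1.** $\mathrm{Test}(\alpha)$, where $\alpha\ge1$.
>
> 1. Query $c$, and return it if it is a descent point. Otherwise set $\ell=\ell_c$ and $s=10\delta$, and call $\mathrm{FW}(\ell,s)$. If the call gives a point $z$, return $c+(z-c)/(2\nu(z))$.
> 2. If $s\le\delta/(4M2^{k\alpha})$, return *certified*.
> 3. Call $\mathrm{FW}(\ell,s)$. If it reports *verified*, set $s\leftarrow(1-\eta)s$ and go to step 2.
> 4. Otherwise let $z$ be its output. Put $t=\min\{7/8,\ M/\|z-c\|\}$ and query $y=c+t(z-c)$.
>    - (a) If $y$ is a descent point, return it.
>    - (b) Otherwise, if $t<7/8$ and $f(y)\le u+2\delta$, insert $y$ and set $s\leftarrow4rs$. Go to step 1 if $s>10\delta$, and to step 2 if not.
>    - (c) Otherwise put $e=u+\delta-\ell_y(c)$, set $\ell\leftarrow\ell+\dfrac{\mu s}{168(e+\delta)}(\ell_y-\ell)$, and go to step 3.

An *iteration* is one execution of step 1, or one execution of step 3 together with step 4 if it follows. Each iteration makes at most one query and at most one call of FW.

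**Lemma 4.** *Algorithm 1 returns a descent point or an $\alpha$-certified state. It satisfies $\Delta W\ge0$ and takes at most $C_0(\alpha+\Delta W)$ iterations, where $C_0=O(kM^2\log M)$.*

*Proof.* **Correctness.** Suppose FW returns $z$ in step 1, and let $y=c+(z-c)/(2\nu(z))\in Q$. Here $\ell(c)>u-\delta/8>b$. By (6),
$$\ell(y)\le\ell(c)-5(1-2\eta)\delta\le u-\tfrac72\delta.$$
Lemma 2 with $K=9\delta/8$ gives $f(y)\le u-\delta/8$.

At steps 2 and 3 the following invariant holds:
$$\ell\le f\text{ on }\mathbb R^n,\qquad \ell\ge b-s\nu\text{ on }Q,\qquad s\le10\delta.\tag{8}$$
Step 1 establishes it, and step 3 preserves it, by (7). Step 4(b) preserves it by Lemma 3. Step 4(c) is treated next. When step 2 stops, (8) shows that every $y\in Q$ with $f(y)\le u-\delta$ has $\nu(y)\ge\delta/(2s)\ge2M2^{k\alpha}$. This implies (5).

**Step 4(c).** We have $e\ge0$, since $\ell_y(c)\le f(c)\le u+\delta$. The updated function $\ell^+$ is therefore a convex combination of $\ell$ and $\ell_y$, so $\ell^+\le f$. We claim that
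$$\ell^+\ge b-(1-2\eta)s\nu\quad\text{on }Q.\tag{9}$$

Give the space of affine functions the Hilbert norm
$$[R]^2=R(c)^2+\|\nabla R\|_*^2,$$
where $\|\cdot\|_*$ is dual to $\|\cdot\|$. Evaluation at $z$ is a linear functional of norm $\nu(z)$ on this space.

Let $\chi=\ell_y-\ell$. By (8), $u-11\delta\le\ell(c)\le u+\delta$, so $-e\le\chi(c)\le12\delta$. Since $\chi\le f-\ell$, Lemma 2 with $K=12\delta$ gives $\chi(c)+\frac12\|\nabla\chi\|_*\le36\delta$. Hence
$$[\chi]\le84(e+\delta).$$

Next,
$$\ell_y(z)-u=\frac{f(y)-u}t+\Big(\frac1t-1\Big)(e-\delta),\qquad u-\ell(z)>\frac\delta2.$$
In step 4(c), either $t=7/8$ and $f(y)-u>-\delta/8$, or $t<7/8$ and $f(y)-u>2\delta$. In both cases $\chi(z)\ge(e+\delta)/(8t)$. Also $t\nu(z)\le2M$. Thus $\hat\chi=\chi/(84(e+\delta))$ satisfies
$$[\hat\chi]\le1,\qquad \hat\chi(z)\ge\mu\nu(z).$$

By (8) and the minimax theorem, there is an affine function $R$ with $[R]\le s$ and $R\le\ell-b$ on $Q$. Let $J$ be the unit vector that represents the functional $R\mapsto R(z)/\nu(z)$. Inequality (6) gives $\langle R,J\rangle\le-(1-2\eta)s$, whence
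$$[R+sJ]\le2\sqrt\eta\,s=\mu s/2.$$
Since $\langle J,\hat\chi\rangle\ge\mu$, it follows that $\langle R,\hat\chi\rangle\le-\mu s/2$. Therefore
$$\big[R+\tfrac{\mu s}2\hat\chi\big]^2\le(1-\mu^2/4)s^2\le(1-2\eta)^2s^2.$$
On $Q$ we have $\ell^+-b\ge R+\frac{\mu s}2\hat\chi$, which proves (9).

**Counting.** Inequality (9) excludes (6), so each step 4(c) is followed by a reduction of $s$. Each reduction lowers $\log s$ by at least $\eta$.

An insertion raises $kW$ by at least $\log(2r/M)\ge1$. It raises $\log s$ by at most
$$\log(4r)\le\log(4M)\log(2r/M),$$
even when it is followed by step 1. The volume is bounded, so there are finitely many insertions, and their number is at most $k\Delta W$. The number of reductions is at most
$$1+\eta^{-1}\big(\log(40M)+k\alpha+k\log(4M)\,\Delta W\big).$$
These bounds give the stated number of iterations. ∎

### 2.3. The case of many levels

Put $\Lambda=\log(1/\varepsilon)$. A $\Lambda$-certificate is a true lower bound, because $Q$ has diameter at most $2^\Lambda$ in the adaptive norm. Obtaining one at each of $\Lambda$ levels would give a bound of order $\Lambda^2$. We instead use weak certificates at most levels and strong ones rarely. If a point below a certified level appears later, the resulting gain in volume pays for the work that must be repeated.

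Set
$$P=\lceil\log\Lambda\rceil,\qquad q=\varepsilon^{1/2^P}\in[\tfrac12,1),\qquad \alpha_p=16(P+1)2^p.$$

The procedure $\mathrm{Check}(\alpha)$ runs $\mathrm{Test}(\alpha)$ up to 16 times and returns *certified* as soon as a test does. After each descent point $y$ it sets
$$x\leftarrow y,\qquad u\leftarrow u-\delta/8,\qquad c\leftarrow(8c+y)/9,\qquad V\leftarrow8V/9.$$
This preserves (3) by convexity. After 16 descents it returns *drop*; in that case $u$ has decreased by $2\delta$.

> **Algorithm 2.** $\mathrm{Stage}(p)$, entered with $(u,\delta)=(u_0,\delta_0)$.
>
> If $p=0$, replace $(c,V,\delta)$ by $(qc+(1-q)x,\ qV,\ q\delta)$ and return the result of $\mathrm{Check}(\alpha_0)$.
>
> If $p\ge1$, repeat the following round.
>
> 1. Run $\mathrm{Stage}(p-1)$. If it returns *drop*, return *drop*.
> 2. Save the current state as $S$ and run $\mathrm{Stage}(p-1)$. If it returns *drop*, go to step 4.
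> 3. Save the current state as $S$ and run $\mathrm{Check}(\alpha_p)$. If it returns *certified*, return *certified*.
> 4. Insert the current point $x$ into $S$. Of the resulting state and the current state, keep the one with the larger volume. Reset $(u,\delta)$ to $(u_0,\delta_0)$.

The contraction at $p=0$ preserves both (3) and $W$. We measure cost in units of $C_0$ iterations, and define
$$\omega_p=6\cdot2^p-3,\qquad A_p=16(p+1)\alpha_p,$$
$$B_0=1,\qquad B_p=(1+1/P)B_{p-1}+64(P+1).$$

**Lemma 5.** *Let $p\le P$ and $q^{2^p}\delta_0\ge\varepsilon GD$. Then $\mathrm{Stage}(p)$ terminates, and throughout the call $u\le u_0$ and $q^{2^p}\delta_0\le\delta\le\delta_0$. It returns either an $\alpha_p$-certified state with $\delta=q^{2^p}\delta_0$, or a drop with $f(x)\le u_0-\delta_0$. Its surplus $X=\Delta W+\omega_p$ is nonnegative, and its cost is at most $A_p+B_pX$.*

*Proof.* The descent updates in $\mathrm{Check}(\alpha)$ lower $W$ by at most $16\log(9/8)<3$ in total. Define the surplus of this procedure as $\Delta W+3$. By Lemma 4, the surplus is nonnegative and the cost is at most $16\alpha$ plus the surplus. Together with $2q\ge1$, this proves the case $p=0$.

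Let $p\ge1$ and argue by induction. Whenever step 4 is reached, $S$ is $\alpha_{p-1}$-certified and the current point satisfies $f(x)\le u_S-\delta_S$. By (5) and Lemma 3, the insertion is allowed and raises $W(S)$ by at least $\alpha_{p-1}$. The reset only increases $u$ and $\delta$. It therefore preserves (3), and it lowers $W$ by at most $2^p$. The claims about the output and the ranges of $u$ and $\delta$ follow from the induction hypothesis.

Let $Y\ge0$ be the sum of the surpluses of the calls made in one round. We have $\omega_p=2\omega_{p-1}+3$ and $A_p=2A_{p-1}+16\alpha_p$. Hence these calls change $W$ by at least $Y-\omega_p$ and cost at most $A_p+B_{p-1}Y$.

Consider a round that reaches step 4, and let $g$ be its total change of $W$. The two candidate states in that step give
$$g\ge Y-\omega_p-2^p\ge Y-8\cdot2^p,$$
$$g\ge\alpha_{p-1}-\omega_p-2^p\ge8P\,2^p.$$
Since $W$ is bounded above, only finitely many such rounds occur. The two inequalities also imply $Y\le(1+1/P)g$ and $A_p\le64(P+1)g$. Such a round thus costs at most $B_pg$.

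Summing over these rounds and the last one, we get $X\ge\sum g+Y_{\rm last}\ge0$. The total cost is at most $A_p+B_p(\sum g+Y_{\rm last})\le A_p+B_pX$. ∎

We can now prove the main result.

**Theorem 1.** *Let $f\in\mathcal F(k,\kappa)$ and $0<\varepsilon\le1/4$. Start $\mathrm{Stage}(P)$ from $x=c=x_0$, $u=f(x_0)$, $\delta=GD$ and $v_i=De_i$, where the $e_i$ are orthonormal. The method returns $x\in Q$ with*
$$f(x)-f^*\le\varepsilon GD$$
*after*
$$O\Big(\kappa k^7\log(2\kappa k)\,\log\frac1\varepsilon\,\Big(\log\log\frac1\varepsilon\Big)^2\Big)$$
*iterations. Each iteration makes at most one query to $f$ and $O(\kappa k^6\varepsilon^{-2})$ LMO calls. Every query point is a convex combination of $x_0$ and LMO answers. The implied constants are absolute.*

*Proof.* The initial data satisfy (3) by the Lipschitz condition.

If the result is *drop*, then $f(x)\le f(x_0)-GD\le f^*$. Otherwise the final state is $\alpha_P$-certified with $\delta=\varepsilon GD$. Every $y\in Q$ satisfies $\|y-c\|\le2^\Lambda<M2^{k\alpha_P}$. So (5) gives $f^*>u-\delta\ge f(x)-\varepsilon GD$.

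The initial volume is $D^k$, which is the largest possible, so $\Delta W\le\Lambda$. Also $2^P<2\Lambda$, $A_P=O(P^2\Lambda)$ and $B_P=O(P^2)$. By Lemma 5, the number of iterations is $O(C_0P^2\Lambda)$. The remaining assertions follow from the construction. ∎

**Remark 1.** The parameters $k$ and $\kappa$ need not be known. Apart from the iteration count, membership in the class is used only to show that step 1 of Algorithm 1 returns a descent point. One additional query checks this. We can therefore try $\kappa=2^j$ and $k=\min\{2^j,n\}$ for $j=0,1,\dots$, abandoning a run when the check fails or its iteration budget is exceeded. Every completed run is correct, and the dependence on $\varepsilon$ is unchanged.

**Remark 2.** For $k\ge2$, the dependence on $\varepsilon$ is nearly optimal for both oracles. The class contains every convex function on $\mathbb R^k$, for which deterministic methods need $\Omega(k\log\frac1\varepsilon)$ queries as $\varepsilon\to0$ [3]. It also contains the distance to the barycentre of the standard simplex (Section 3). At a convex combination of $T$ vertices this distance is at least $\sqrt{1/T-1/n}$. As in [13, 14], methods that output combinations of LMO answers therefore need $\Omega(\varepsilon^{-2})$ LMO calls in high dimension.

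**Remark 3.** Any routine that minimizes $\Psi$ over $Q$ to accuracy $\eta$ can replace FW. Suppose $Q$ is a Euclidean ball with centre $o$. Orthogonal projection onto $c+\operatorname{span}\{v_1,\dots,v_k,\nabla\ell,c-o\}$ preserves feasibility and does not increase $\Psi$. The subproblem then has dimension at most $k+2$ and can be solved by the ellipsoid method. Apart from the queries, the whole algorithm takes $n\cdot\mathrm{poly}(k,\kappa,\log\frac1\varepsilon)$ arithmetic operations.

### 2.4. Necessity of the curvature condition

**Definition 3.** A *model class* $\mathcal A$ is a family of finite convex functions on Euclidean spaces that is closed under the following operations:

- sums, positive multiples and addition of affine functions;
- locally uniform limits;
- substitutions $x\mapsto a+tUx$, where $t>0$ and $U:\mathbb R^m\to\mathbb R^n$ is a linear isometry.

Consider the members of $\mathcal A$ that are 1-Lipschitz on the ball of radius 3. Let $T_{\mathcal A}(\varepsilon)$ be the least number of queries that suffices, in every dimension, for a deterministic method to minimize them over the unit ball with error at most $\varepsilon$.

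We use a classical lower bound [3, 15]. There is an absolute constant $c_0>0$ with the following property. For every $T$, in sufficiently high dimension, every deterministic method with $T$ first-order queries has error at least $c_0/T^2$ on some convex quadratic with Hessian norm at most 1 and a minimizer in the unit ball.

**Theorem 2.** *For every model class $\mathcal A$, exactly one of the following holds.*

1. *$\mathcal A\subset\mathcal F(k,\kappa)$ for some $k,\kappa$. Then $T_{\mathcal A}(\varepsilon)=O\big(\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^2\big)$.*
2. *$\mathcal A$ contains every convex quadratic in every dimension. Then $T_{\mathcal A}(\varepsilon)=\Omega(\varepsilon^{-1/2})$.*

*Proof.* The cases exclude each other, because $x_1^2$ on $\mathbb R^{k+1}$ violates (2). The bound in the first case is Theorem 1.

Suppose the first case fails, and fix $k$. For each integer $j\ge1$, some member of $\mathcal A$ lies outside $\mathcal F(k,j)$, and so does one of its mollifications $F$. As a limit of positive combinations of translates, $F$ belongs to $\mathcal A$. Its dimension $n$ exceeds $k$, and at some point $a$ its Hessian $H$ satisfies
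$$\lambda_n>j(\lambda_1+\dots+\lambda_k).$$

As $t\to0$, the functions
$$t^{-2}\big(F(a+tx)-F(a)-t\langle\nabla F(a),x\rangle\big)$$
converge locally uniformly to $\frac12\langle Hx,x\rangle$. Hence this quadratic belongs to $\mathcal A$. Restrict it to the span of the eigenvectors for $\lambda_n,\lambda_1,\dots,\lambda_k$, divide by $\lambda_n/2$, and let $j\to\infty$. This shows that $x_1^2$ on $\mathbb R^{k+1}$ belongs to $\mathcal A$.

Rotations, positive combinations and affine terms now give all convex quadratics on $\mathbb R^{k+1}$, and $k$ was arbitrary. The quadratics in the cited lower bound are 4-Lipschitz on the ball of radius 3. Dividing them by 4 completes the proof. ∎

## 3. Examples

**1) Generalized Fermat–Torricelli problems.** Let the $C_i$ be nonempty closed convex sets of affine dimension at most $d$. Their union may span the whole space. Let each $\varphi_i$ be continuous, convex and nondecreasing on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with
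$$t\varphi_i''(t)\le\kappa\varphi_i'(t).\tag{10}$$
Then
$$f(x)=\sum_{i=1}^N\varphi_i\big(\operatorname{dist}(x,C_i)\big)\in\mathcal F(d+2,\kappa).$$

It suffices to check one term. Let $\Pi$ be the projection onto $C$, and let $r=(\operatorname{dist}(x,C)^2+\tau^2)^{1/2}$ with $\tau>0$. The convex function $\varphi(r)$ has a locally Lipschitz gradient, and almost everywhere its Hessian is
$$\frac{\varphi'(r)}r\big(I-\Pi'(x)-\nabla r\nabla r^\top\big)+\varphi''(r)\nabla r\nabla r^\top.$$
The Jacobian $\Pi'(x)$ is symmetric positive semidefinite of rank at most $d$, and $|\nabla r|\le1$. Thus all eigenvalues are at most $\kappa\varphi'(r)/r$, and at most $d+1$ of them differ from $\varphi'(r)/r$. This gives (2) with $k=d+2$. Now let $\tau\to0$.

Weighted sums of distances have $\kappa=1$, and the objective $\sum_i|x-a_i|$ of [1] lies in $\mathcal F(2,1)$. The bound of Theorem 1 is independent of $n$, $N$, the weights and the positions of the sets. Condition (10) also holds for $t^p$ with $p\ge1$, for $\sqrt{1+t^2}$ and for $\ln\cosh t$.

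**2) A criterion for location losses.** Let $\varphi$ have the regularity assumed above, and suppose that $\varphi(|x|)\in\mathcal F(k,\kappa)$ on $\mathbb R^{k+1}$. Taking $h$ radial and the $e_i$ tangential in (2) gives $t\varphi''\le k\kappa\varphi'$. Hence the model class generated by $\varphi(|x|)$ in all dimensions has polylogarithmic complexity if and only if (10) holds with some constant.

**3) Mixed objectives.** A smooth strongly convex function with condition number $\kappa$ lies in $\mathcal F(1,\kappa)$. An invertible linear substitution with condition number $\beta$ maps $\mathcal F(k,\kappa)$ into $\mathcal F(k,\kappa\beta^2)$, by the minimax formula for eigenvalues. Theorem 1 therefore covers
$$f_0(x)+\sum_i|E_i(x-a_i)|,$$
where $f_0$ and each square matrix $E_i$ are well conditioned. The relative scales of the terms are arbitrary.

**4) The smallest enclosing ball.** For two points $\pm a$ with $a\ne0$, the second nonsmooth objective of [1] is
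$$\max\{|x-a|^2,|x+a|^2\}=|x|^2+|a|^2+2|\langle a,x\rangle|.$$
Its second derivative along $a$ has a singular part, while its second derivatives orthogonal to $a$ are bounded. It violates (2) for every $\kappa$ whenever $n>k$. The two nonsmooth test problems of [1] thus generate classes on opposite sides of Theorem 2.

## Conclusion

Condition (2) characterizes the model classes whose dimension-free complexity is polylogarithmic in $1/\varepsilon$. It contains the low-dimensional and the well-conditioned cases, together with nonsmooth location problems that belong to neither. On this class, a Frank–Wolfe method that adapts $k$ directions converges at a nearly geometric rate in the number of subgradients, over every compact convex set.

The results are theoretical: the constants are large, and no numerical experiments were run. We have not determined the optimal dependence on $k$ and $\kappa$, or whether the factor $(\log\log\frac1\varepsilon)^2$ can be removed for the whole class.
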